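\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,float}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\NEgap}{\mathrm{NE\text{-}gap}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\softmax}{\mathrm{softmax}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{Tight Horizon Dependence of Optimistic-Follow-the-Regularized-Leader\\
in Two-Player Zero-Sum Markov Games:\\ $H^5$ with Many Actions, $H^{9/2}$ with Few}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the error of optimistic-follow-the-regularized-leader (OFTRL) with smooth value updates depends on the horizon $H$ in two-player zero-sum Markov games. Yang and Ma~\cite{YM} proved that its Nash equilibrium gap after $T$ iterations is $O(H^5\log(AB)/T)$, where $A$ and $B$ are the numbers of actions. We prove a lower bound that matches theirs up to a universal constant when $A=B$ is large. We also show that many actions are necessary for this: with two actions per player, the worst-case rate is $\Theta(H^{9/2}/T)$. Both exponents come from one quantity, the oscillation of the value estimates over the iterations that enter the output policy. With few actions, the value updates damp this oscillation like a diffusion. With many actions, the players' actions can record the iteration number, and the game can use this record to undo the damping.
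\end{abstract}

\section{Introduction}

Two-player zero-sum Markov games~\cite{Sha} are the basic model of competitive reinforcement learning. A natural way to solve them is to run a no-regret algorithm at every state and to feed it slowly updated estimates of the value function. Zhang et al.~\cite{Zha} studied this scheme with optimistic-follow-the-regularized-leader (OFTRL) and obtained the rate $\tilde O(T^{-5/6})$. Yang and Ma~\cite{YM} then showed that, with stepsize $\eta=C_\eta H^{-2}$ and $C_\eta\le 1/8$, the output $(\hat\mu,\hat\nu)$ satisfies
\begin{equation}\label{eq:YM}
\NEgap(\hat\mu,\hat\nu)\le\frac{320\,H^3\log(AB)}{\eta T}=\frac{320\,C_\eta^{-1}H^5\log(AB)}{T}.
\end{equation}
They expected the dependence on $H$ to be sub-optimal, and asked both for an improvement and for a lower bound.

There is a good reason to suspect \eqref{eq:YM}. The regret at one state is of order $H\log(AB)/(\eta T)$. It accumulates over $H$ steps into an error in the value estimates, and the analysis then pays for this accumulated error again at each of the $H$ steps. The second factor of $H$ looks like double counting. This leads to the following question.
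\begin{itemize}
\item[] \emph{What is the true dependence of OFTRL on the horizon?}
\end{itemize}

We show that the answer depends on the number of actions. When the action sets are large, the second factor of $H$ is real, and \eqref{eq:YM} is tight in $H$, $T$, $\eta$ and $\log(AB)$ simultaneously. When they are bounded, that factor drops to $\sqrt H$, and this is again tight.

The proofs rest on two observations. First, an estimation error is paid for at every step only to the extent that it \emph{changes} during the iterations that are averaged into the output. Second, whether smooth value updates suppress such changes depends on how much the policies of different iterations overlap. With few actions they must overlap. With many actions they need not, and we construct games in which narrow spikes in the value estimates grow at every layer.

\subsection{Related work}

\paragraph*{Policy optimization in Markov games.}
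The weights used by OFTRL go back to~\cite{Jin}, and optimism was combined with a slow critic in~\cite{Wei}. For the algorithm studied here, \eqref{eq:YM} is the best guarantee that we know of. Other algorithms have guarantees with smaller powers of $H$. The modified OFTRL of~\cite{Zha} needs $\tilde O(H^4/\varepsilon)$ iterations to reach accuracy $\varepsilon$, and the entropy-regularized method of~\cite{Cen} needs $\tilde O(H^3/\varepsilon)$. These results left open whether the larger exponent in \eqref{eq:YM} belongs to the algorithm or to its analysis.

\paragraph*{Lower bounds for learning dynamics.}
In matrix games, \cite{DDK} prove an $\Omega(1/T)$ bound for uncoupled dynamics, and \cite{CP} prove lower bounds for Hedge. The closest result to ours is by Tsuchiya~\cite{Tsu}, who gives tight regret bounds for optimistic Hedge in matrix games, that is, for $H=1$. We know of no earlier lower bound on the horizon dependence of OFTRL. Our examples are related in spirit to slow instances of fictitious play~\cite{DP}, and to the failure of time averages in periodic zero-sum games~\cite{Fie}. Here, however, the game is fixed during the run, and the algorithm generates all time variation itself. One of our lemmas uses the standard energy identity for continuous-time exponential weights~\cite{KM,MPP}.

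\section{Preliminaries}

\paragraph{Two-player zero-sum Markov games.}
A game has a horizon $H$, finitely many states, an initial state $s_1$, rewards $r_h(s,a,b)\in[0,1]$ and transitions $\PP_h(\cdot\mid s,a,b)$. The max-player has $A$ actions and the min-player has $B$. For Markov policies $\mu,\nu$, let $V_h^{\mu,\nu}(s)$ be the expected total reward from state $s$ at step $h$. Write $V_h^{\dagger,\nu}=\max_\mu V_h^{\mu,\nu}$ and $V_h^{\mu,\dagger}=\min_\nu V_h^{\mu,\nu}$. The minimax value $V_h^\star$ lies between these two, and
\[
\NEgap(\mu,\nu)\coloneqq V_1^{\dagger,\nu}(s_1)-V_1^{\mu,\dagger}(s_1).
\]
At a fixed state we treat $Q$-functions as $A\times B$ matrices and policies as vectors.

\paragraph{Optimistic-follow-the-regularized-leader.}
Algorithm~\ref{alg} is the algorithm of~\cite{YM}, with the value recursion written out. Its weights are
\[
\alpha_t=\frac{H+1}{H+t},\qquad \alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j),\qquad w_i=\frac{\alpha_t^i}{\alpha_t^1}.
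\]

\begin{algorithm}[h]
\caption{OFTRL with smooth value updates}\label{alg}
Set $Q_h^0=0$. For $t=1,\dots,T$, at every state and step:
\begin{itemize}
\item \textbf{Policy update:}
\begin{align*}
\mu_h^t&=\softmax\Big(\frac{\eta}{w_t}\sum_{i<t}w_iQ_h^i\nu_h^i+\eta Q_h^{t-1}\nu_h^{t-1}\Big),\\
\nu_h^t&=\softmax\Big(-\frac{\eta}{w_t}\sum_{i<t}w_i(Q_h^i)^\top\mu_h^i-\eta(Q_h^{t-1})^\top\mu_h^{t-1}\Big).
\end{align*}
\item \textbf{Value update:} with $V_{H+1}^t=0$, for $h=H,\dots,1$,
\[
Q_h^t=r_h+\PP_hV_{h+1}^t,\qquad V_h^t=\sum_{i\le t}\alpha_t^i(\mu_h^i)^\top Q_h^i\nu_h^i.
\]
\end{itemize}
\textbf{Output:} $\hat\mu_h=\sum_{t\le T}\alpha_T^t\mu_h^t$ and $\hat\nu_h=\sum_{t\le T}\alpha_T^t\nu_h^t$.
\end{algorithm}

\paragraph{Additional notation.}
We measure time by the weight it receives in the output. Let $x_t=\sum_{i\le t}\alpha_T^i$, and let $t(x)=t$ for $x\in(x_{t-1},x_t]$. A sequence $(g^t)$ is identified with the step function $g(x)=g^{t(x)}$ on $(0,1]$. Define
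\[
\gamma\coloneqq\frac1{H+1},\qquad \K g(x)\coloneqq\frac1x\int_0^xg(y)\,dy=\int_0^1g(xy)\,dy.
\]
Then $\sum_{i\le t}\alpha_t^ig^i=\K g(x_t)$. Lemma~\ref{lem:K} in the appendix lists the elementary properties of $\K$ that we use. Smooth means $C^\infty$. Functions \emph{converge boundedly} if they are uniformly bounded and converge pointwise on $(0,1]$.

\section{Main results and overview of the proof}

Our first result says that \eqref{eq:YM} cannot be improved by more than a constant factor.

\begin{theorem}\label{thm:many}
For every $H\ge5$ there is $A_0(H)$ with the following property. Let $A=B\ge A_0(H)$ be even and let $\eta>0$. For all sufficiently large $T$, there is a game with horizon $H$ on which Algorithm~\ref{alg} has
\[
\NEgap(\hat\mu,\hat\nu)\ge\frac{H^3\log(AB)}{6400\,\eta T}.
\]
\end{theorem}

The next two results give the rate for small action sets.

\begin{theorem}\label{thm:upper}
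There is a universal constant $C$ such that, for $H\ge2$, $AB\ge2$, $\eta\le1/(8H^2)$, every $T$ and every game,
\[
\NEgap(\hat\mu,\hat\nu)\le\frac{C\,AB\,H^{5/2}\log(AB)}{\eta T}.
\]
\end{theorem}

\begin{theorem}\label{thm:two}
There are universal constants $c,H_0>0$ with the following property. Let $H\ge H_0$ and $\eta>0$. For all sufficiently large $T$, there is a game with horizon $H$, $O(H)$ states and $A=B=2$ on which
\[
\NEgap(\hat\mu,\hat\nu)\ge\frac{c\,H^{5/2}}{\eta T}.
\]
\end{theorem}

For $\eta=C_\eta H^{-2}$ and large $T$, the worst-case gap is therefore $\Theta(C_\eta^{-1}H^5\log(AB)/T)$ with many actions and $\Theta(C_\eta^{-1}H^{9/2}/T)$ with two. The lower bounds hold for every stepsize. Thus, even if the analysis were extended to $\eta\asymp1/H$, the exponents could not go below $4$ and $7/2$.

The lower bounds concern Algorithm~\ref{alg}, not all algorithms. The hard games depend on $\eta$ and $T$, though only through the scale of their rewards. The threshold $A_0(H)$ and the thresholds on $T$ come from limiting arguments, and we do not estimate them.

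We outline the proofs next. Values are measured in units of $(H+1)/(\eta T)$.

\paragraph*{Step 1: turning oscillation into a gap.}
With rewards on this scale, the algorithm has a continuous-time limit (Lemma~\ref{lem:limit}). Suppose that the value estimate of some state rises by $\Delta$ during the averaging window. We place a chain of matching-pennies states in front of it. At each of them, the min-player balances two continuations that have equal true values but differently delayed estimates. She concedes order $\Delta$ at every link, and order $H\Delta$ in total (Lemma~\ref{lem:chain}).

\paragraph*{Step 2: oscillation of order $H\log A$ with many actions.}
We label the actions by times, and arrange that both players choose the label $x$ at time $x$. The entry $(a,b)$ of the $Q$-matrix then affects the max-player at time $b$ and the min-player at time $a$. If it leads to a state whose estimate differs at those two times, the two players see different payoffs. Prescribing the estimate of the current state thus becomes the problem of finding a nonnegative planar vector field with controlled divergence. An explicit field yields spikes that gain height $(\log A)/16$ at every layer.

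\paragraph*{Step 3: oscillation of order $\sqrt H$ with few actions.}
The operator $\K$ is one step of a random walk in $\log x$, so comparing the estimates at two times amounts to running two walks. When the walks are close, the overlap of the policies cancels a fraction of order $1/(AB)$ of the difference. This gives Theorem~\ref{thm:upper}. For Theorem~\ref{thm:two}, we build an estimate that rises by order $H$ over an interval of length $O(\sqrt H)$ in $\log x$.

\section{Proof of Theorem~\ref{thm:many}}

Fix $H$. A \emph{gadget} $\G$ is a finite set of states with a root and $A=B$ actions, together with real rewards $R(s,a,b)$ and transitions $\PP$ that do not depend on the step. Its transition graph is acyclic, apart from an absorbing terminal state with reward zero. Its \emph{depth} is the largest number of nonterminal states on a path. The \emph{limit dynamics} consist of bounded functions of $x\in(0,1]$ with $V_s=0$ at the terminal state and, elsewhere,
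\begin{equation}\label{eq:limit}
\begin{aligned}
Q_s&=R(s,\cdot,\cdot)+\sum_{s'}\PP(s'\mid s,\cdot,\cdot)V_{s'},& V_s&=\K[\mu_s^\top Q_s\nu_s],\\
\mu_s&=\softmax\big(x^\gamma\K[Q_s\nu_s]\big),&\nu_s&=\softmax\big(-x^\gamma\K[Q_s^\top\mu_s]\big).
\end{aligned}
\end{equation}
We call $V_{\rm root}$ the \emph{signal} of $\G$. Exchanging the players and negating the rewards negates the signal. Let $\gap(\G)$ be the $\NEgap$, for the rewards $R$ and from the root, of the policies $\int_0^1\mu_s$ and $\int_0^1\nu_s$.

\begin{lemma}\label{lem:limit}
The limit dynamics exist, are unique, and are continuous on $(0,1]$. Let $\G$ have depth at most $H$, and run Algorithm~\ref{alg} from its root with rewards $r_h=\frac12+\frac{H+1}{\eta T}R$. These rewards lie in $[0,1]$ for large $T$, and
\[
\lim_{T\to\infty}\frac{\eta T}{H+1}\NEgap(\hat\mu,\hat\nu)=\gap(\G).
\]
\end{lemma}
\noindent The proof is in Section~\ref{sec:limit}.

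\medskip
The next lemma converts a changing signal into a gap. Write $\Delta_i(f)\coloneqq(\K^if-\K^{i+1}f)(1)$.

\begin{lemma}\label{lem:chain}
Suppose that a gadget of depth $k$ with an even number of actions has signal $f$. For every $m\ge1$ and $\epsilon>0$, one can add $m$ states to obtain a gadget $\G$ of depth $k+m$ with
\[
\gap(\G)\ge\sum_{i=1}^m(m-i)2^{-i}\Delta_i(f)-\epsilon.
\]
\end{lemma}
\noindent The proof is in Section~\ref{sec:chain}.

\medskip
It remains to produce a suitable signal. Let $\F_k$ be the set of smooth functions $F$ on $[0,1]$ with the following property: for all large $A$ there is a gadget with $A$ actions, depth at most $k$ and signal $f_A$, such that $f_A/\log A$ converges boundedly to $F$. Note that $\F_k=-\F_k$. Put $\delta_k\coloneqq(k-1)/16$.

\begin{lemma}\label{lem:signal}
Let $k\ge1$. If $u:[0,1]\to[0,\delta_k]$ is smooth and vanishes near $0$, then $\K u\in\F_{k+1}$.
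\end{lemma}
\noindent The proof, which is the main part of the argument, is in Section~\ref{sec:signal}.

\medskip
We now prove the theorem. Choose $k,m\ge2$ with $k+1+m=H$ and $|k-m|\le1$. Then
\[
(k-1)(m-1)=\lfloor(H-3)^2/4\rfloor\ge H^2/25.
\]
By Property~3 of Lemma~\ref{lem:K}, the function $u_0=\mathbf 1\{x>e^{-2}\}$ has $\Delta_1(\K u_0)=2e^{-2}>1/4$. Take a smooth nondecreasing approximation $u$ of $\delta_ku_0$, as in Lemma~\ref{lem:signal}, such that $F=\K u$ has $\Delta_1(F)>\delta_k/4$. Since $F$ is nondecreasing, $\Delta_i(F)\ge0$ for all $i$.

Lemma~\ref{lem:signal} gives gadgets of depth at most $k+1$ with $\Delta_i(f_A)/\log A\to\Delta_i(F)$. For all large even $A$, Lemma~\ref{lem:chain} then gives a gadget of depth at most $H$ with
\[
\gap(\G)\ge\frac{(m-1)\delta_k\log A}{8}\ge\frac{H^2\log A}{3200}=\frac{H^2\log(AB)}{6400}.
\]
Lemma~\ref{lem:limit} and $H+1>H$ complete the proof. \qed

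\subsection{Proof of Lemma~\ref{lem:limit}}\label{sec:limit}

We treat the states in order of their depth. Given a bounded continuous $Q_s$, the second line of \eqref{eq:limit} is a fixed-point equation for $(\mu_s,\nu_s)$. If two inputs differ pointwise by $e(x)$, then the outputs differ by at most $Cx^\gamma\K e(x)$. By Property~2 of Lemma~\ref{lem:K}, Picard iteration converges uniformly and the solution is unique.

Now consider Algorithm~\ref{alg} at a reachable pair $(h,s)$. For $t\ge1$, subtract $(H-h+1)/2$ from $Q_h^t$ and $V_h^t$, and multiply by $\eta T/(H+1)$. The rescaled quantities are bounded uniformly in $T$ and obey the value update with rewards $R$. By Property~1, the max-player's logits are, up to an additive constant,
\[
\frac{t-1}{T}\,\K[Q_h\nu_h](x_{t-1})+O(1/T),
\]
and similarly for the min-player. For $t=t(x)$ with $x$ fixed, $(t-1)/T\to x^\gamma$ and $x_{t-1},x_t\to x$.

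Assume inductively that the rescaled $Q_h$ converges boundedly to $Q_s$. Let $e(x)$ be the limit superior, as $T\to\infty$, of $\|\mu_h^{t(x)}-\mu_s(x)\|_1+\|\nu_h^{t(x)}-\nu_s(x)\|_1$. The reverse Fatou lemma gives $e\le Cx^\gamma\K e$, so $e=0$ by Property~2. Hence the rescaled $V_h$ converges boundedly to $V_s$, which closes the induction. The output policies converge to $\int_0^1\mu_s$ and $\int_0^1\nu_s$, and $\NEgap$ is continuous in the policies. \qed

\subsection{Proof of Lemma~\ref{lem:chain}}\label{sec:chain}

Call the old root state $0$, and add states $1,\dots,m$, with $m$ as the new root. At a new state, label half of each player's actions $+1$ and half $-1$. The reward is $Mab$, where $M$ is a large parameter. From state $j$, the game moves to $j-1$ if $a=+1$ and to $0$ if $a=-1$. All of the states $0,\dots,m$ have the same minimax value. By playing $+1$ throughout the chain, the max-player reaches state $0$, so
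\begin{equation}\label{eq:exploit}
\gap(\G)\ge\sum_{j=1}^my_j,
\end{equation}
where $y_j$ is the expected reward of $a=+1$ against the averaged min-policy at state $j$.

We claim that, as $M\to\infty$, $V_j$ converges boundedly to $\bar V_j$, where
\begin{equation}\label{eq:chain}
\bar V_0=f,\qquad\bar V_j=\tfrac12\K(f+\bar V_{j-1}),\qquad\text{and that}\qquad y_j\to\tfrac12\K(f-\bar V_{j-1})(1).
\end{equation}
Assume this for $j-1$. At state $j$ we have $Q(a,b)=Mab+ad+c$, with $d=(V_{j-1}-f)/2$ and $c=(V_{j-1}+f)/2$. Let $p(x)$ and $q(x)$ be the means of $a$ and $b$. With $\tau=x^{1-\gamma}$, equation \eqref{eq:limit} reads
\[
p=\tanh(X/\tau),\quad q=-\tanh(Y/\tau),\quad\text{where}\quad X(x)=\int_0^x(Mq+d),\quad Y(x)=\int_0^xMp.
\]
Let $\phi(z)=z\tanh z-\log\cosh z\ge0$. Differentiating $\tau\log\cosh(X/\tau)$ and $\tau\log\cosh(Y/\tau)$ gives the energy identities
\[
\int_0^xpX'=\tau\log\cosh\frac X\tau+\int_0^x\tau'\phi\Big(\frac X\tau\Big),\qquad
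-\int_0^xqY'=\tau\log\cosh\frac Y\tau+\int_0^x\tau'\phi\Big(\frac Y\tau\Big).
\]
All terms on the right are nonnegative, and the two left sides add up to $\int_0^xpd$.

It follows that $|Y|\le\|d\|_\infty+\log2$, so $\int_0^xp\to0$ for every $x$. Since $|p|\le1$ and $d$ converges in $L^1$, we get $\int_0^xpd\to0$. The first identity now gives $X(1)\to0$, and therefore $y_j=X(1)-\int_0^1d$ has the claimed limit. Moreover $V_j-\K c=\K[pX']$ lies between $0$ and $\K[pd]$, so it converges boundedly to zero. This proves \eqref{eq:chain}.

Finally, $f-\bar V_j=(f-\K f)+\frac12\K(f-\bar V_{j-1})$. Unrolling gives $y_j\to\sum_{i=1}^{j-1}2^{-i}\Delta_i(f)$. Substitute this into \eqref{eq:exploit} and take $M$ large. \qed

\subsection{Proof of Lemma~\ref{lem:signal}}\label{sec:signal}

In this section $a,b\in[0,1]$ serve both as times and as labels of actions. The oscillation available at depth $k$ is the symmetric function
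\[
\omega_k(a,b)\coloneqq\sup_{F\in\F_k}\{F(a)-F(b)\}.
\]
For a function $u$ and a planar vector field $J=(\Psi,\Phi)$, define
\[
D_u[J](a,b)\coloneqq u(a)-u(b)+\partial_a\Psi(a,b)+\partial_b\Phi(a,b).
\]
Let $\mathcal R$ be the set of smooth nondecreasing functions $\rho:[0,1]\to[0,1/2]$. We use two lemmas, both proved at the end of this section. The first builds a state from a vector field.

\begin{lemma}\label{lem:realize}
Let $u$ be smooth on $[0,1]$, and let $J=(\Psi,\Phi)$ be smooth on $[0,1]^2$. Suppose that $\Psi,\Phi\ge0$, that both vanish on the diagonal, and that $\Psi(0,\cdot)=\Phi(\cdot,0)=0$. If $|D_u[J]|<\omega_k$ on the closed support of $D_u[J]$, then $\K(u+\rho)\in\F_{k+1}$ for every $\rho\in\mathcal R$.
\end{lemma}

The second relaxes the condition on the diagonal. Let $\mathcal T=\{0\le a\le b\le1,\ b>0\}$. Call a smooth function $u$ that vanishes near $0$ \emph{$k$-admissible} if there are a smooth field $J=(\Psi,\Phi)$ on $\mathcal T$ with $\Psi,\Phi\ge0$ and $\Psi(0,\cdot)=0$, a smooth function $\lambda$ on $[0,1]$ that is positive on $(0,1]$, and constants $c,C>0$, such that for all $a<b$,
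\begin{equation}\label{eq:admissible}
|D_u[J]|\le\omega_k-c\Big(1-\frac ab\Big),\qquad|J\cdot\nabla\log Z|\le C\Big(1-\frac ab\Big),\qquad\text{where }Z\coloneqq\lambda(b)(b-a).
\end{equation}

\begin{lemma}\label{lem:glue}
If $u$ and $-u$ are $k$-admissible, then $\K(u+\rho)\in\F_{k+1}$ for every $\rho\in\mathcal R$.
\end{lemma}

We will prove by induction on $k\ge1$ that
\begin{equation}\label{eq:omega}
\omega_k(a,b)\ge\delta_k\big(1+\mathbf 1\{a>0\}\big)+\frac12\Big(1-\frac ab\Big)\qquad\text{for }0\le a<b\le1.
\end{equation}
This implies Lemma~\ref{lem:signal}. Indeed, for $u$ as in that lemma, both $u$ and $-u$ are $k$-admissible with $J=0$ and $\lambda=1$, and Lemma~\ref{lem:glue} applies with $\rho=0$.

\paragraph{Step 1: the base case.}
Fix $0\le a_0<b_0\le1$. Functions $\rho\in\mathcal R$ that vanish on $[0,a_0]$ and then rise quickly to $1/2$ show that
\begin{equation}\label{eq:pump}
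\sup_{\rho\in\mathcal R}\{\K\rho(b_0)-\K\rho(a_0)\}\ge\tfrac12(1-a_0/b_0).
\end{equation}
Lemma~\ref{lem:realize} with $k=0$, $u=0$ and $J=0$ gives $\K\rho\in\F_1$. This proves \eqref{eq:omega} for $k=1$.

\paragraph{Step 2: a background field.}
Assume \eqref{eq:omega} for $k$, and write $\delta=\delta_k$. Fix $a_0<b_0$ again. Take $\xi\in(0,1/2)$ smaller than $b_0$, and smaller than $a_0$ if $a_0>0$. Let $d_*(z)=2\delta+(1-z)/3$. By lowering $d_*$ near the endpoints, we obtain a smooth $d$ on $[0,1]$ with
\[
0\le d\le d_*,\quad d(0)\le\delta+\tfrac13,\quad d(1)=0,\quad d\ge\delta+\tfrac16\text{ on }[0,\tfrac12],\quad\int_0^1(d_*-d)\le\frac{\xi}{48}.
\]
The induction hypothesis gives
\begin{equation}\label{eq:budget}
0\le d(a/b)\le\omega_k(a,b)-\tfrac16(1-a/b)\qquad\text{for }0\le a<b\le1.
\end{equation}
Put $\kappa=\frac12\int_0^1d$ and $g(z)=\int_0^zd-\kappa z$. Then $\delta_{k+1}<\kappa\le\delta+\frac1{12}$ and $g(1)=\kappa$. Also $g\ge0$ on $[0,1/2]$, and $g(z)\ge(\delta+\frac1{12})z-\xi/48$ for all $z$. Hence
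\begin{equation}\label{eq:g}
g\ge0\text{ on }[0,1],\qquad g(z)\ge\delta_{k+1}z\text{ for }z\ge\xi.
\end{equation}
The background field is $(b\,g(a/b),\kappa b)$. Its divergence is $d(a/b)$.

\paragraph{Step 3: adding two spikes.}
Choose smooth functions $U_+,U_-$ with $0\le U_\pm(x)\le\delta_{k+1}x$, supported in short disjoint subintervals of $[\xi,1]$, such that $U_+(b_0)=\delta_{k+1}b_0$ and $U_-(a_0)=\delta_{k+1}a_0$. If $a_0=0$, take $U_-=0$. Let $U=U_+-U_-$ and $u=U'$. Fix a smooth $\zeta\ge0$, depending only on $\xi$, with $\zeta(0)=0$ and $\zeta=1$ on $[\xi,1]$. On $\mathcal T$ define
\begin{align*}
\Psi(a,b)&=b\,g(a/b)-U(a)+2\zeta(a)U_+(b),\\
\Phi(a,b)&=\kappa b+U(b)+2U_-(a)-2\zeta'(a)\int_0^bU_+.
\end{align*}
We check that this field makes $u$ $k$-admissible.

Clearly $\Psi(0,\cdot)=0$. If $U(a)>0$ then $a/b\ge\xi$, so \eqref{eq:g} gives $\Psi\ge0$. We have $\Phi=\kappa b$ for $b\le\xi$. For $b\ge\xi$,
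\[
\Phi\ge(\kappa-\delta_{k+1})\xi-2\|\zeta'\|_\infty\int_0^1U_+,
\]
which is positive once the support of $U_+$ is short enough. Differentiation gives $D_u[J]=g'(a/b)+\kappa=d(a/b)$. Thus \eqref{eq:budget} is the first inequality in \eqref{eq:admissible}.

For the second, note that $\Psi(x,x)=\Phi(x,x)=\kappa x+U_+(x)+U_-(x)$, and call this function $\lambda(x)$. Then
\[
J\cdot\nabla\log Z=\frac{\Phi-\Psi}{b-a}+\frac{\lambda'(b)}{\lambda(b)}\Phi
\]
extends smoothly to $\mathcal T$. On the diagonal it equals
\[
\partial_a(\Psi-\Phi)+(\partial_a+\partial_b)\Phi=D_u[J]=d(1)=0.
\]
It is therefore $O(b-a)$ on the compact part $b\ge\xi$ of $\mathcal T$. For $b\le\xi$ it is a smooth function of $a/b$ alone. So it is $O(1-a/b)$ throughout.

Exchanging $U_+$ and $U_-$ shows that $-u$ is $k$-admissible too. By Lemma~\ref{lem:glue}, $\F_{k+1}$ contains $U(x)/x+\K\rho(x)$ for every $\rho\in\mathcal R$. Evaluating at $a_0$ and $b_0$ and using \eqref{eq:pump} proves \eqref{eq:omega} for $k+1$. \qed

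\paragraph{Proof of Lemma~\ref{lem:realize}.}
We build a new root whose actions carry labels in $[0,1]$. Write $D=D_u[J]$.

\emph{Transitions.} By compactness, there are finitely many $F_i\in\F_k$ and smooth $\chi_i\ge0$ such that $\sum_i\chi_i\le1$, with equality on the support of $D$, and $F_i(a)-F_i(b)>|D(a,b)|$ on the support of $\chi_i$. Under labels $(a,b)$, move to the gadget for $\pm F_i$ with probability
\[
\frac{\chi_i(a,b)}2\Big(1\pm\frac{D(a,b)}{F_i(a)-F_i(b)}\Big),
\]
and otherwise terminate. As $A\to\infty$, the continuation estimate divided by $\log A$ converges boundedly, and uniformly in $(a,b)$, to the smooth function
\[
v(x;a,b)=\sum_i\chi_i(a,b)\frac{D(a,b)F_i(x)}{F_i(a)-F_i(b)}.
\]
This function satisfies $v(a;a,b)-v(b;a,b)=D(a,b)$.

\emph{Rewards.} Let $\rho_1(a)=\rho(a)+a/4$ and $\rho_2(b)=b/4$. The reward is $\log A$ times
\[
u(b)-\partial_b\Phi(a,b)-v(b;a,b)+\rho_1(a)-\rho_2(b).
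\]
Then $Q/\log A$ converges in the same sense to a smooth function $q(x;a,b)$ with
\begin{equation}\label{eq:q}
\begin{aligned}
q(b;a,b)&=u(b)-\partial_b\Phi(a,b)+\rho_1(a)-\rho_2(b),\\
q(a;a,b)&=u(a)+\partial_a\Psi(a,b)+\rho_1(a)-\rho_2(b).
\end{aligned}
\end{equation}
Since $\Phi$ attains its minimum on the diagonal, $q(x;x,x)=u(x)+\rho(x)$.

\emph{Labels.} Let $n=\lceil\log A\rceil$, and let $\beta_i(a)=1-\int_0^ay^\gamma\rho_i'(y)\,dy\in[1/4,1]$. Index the max-player by $i=1$ and the min-player by $i=2$. For $j=1,\dots,n$, give the label $j/n$ to $\lfloor A^{\beta_i(j/n)}/(2n)\rfloor$ actions of player $i$. Give the label $0$ to the rest. Each label $a$ then occurs $A^{\beta_i(a)+o(1)}$ times, uniformly in $a$.

\emph{Both players choose labels near $x$ at time $x$.} Let
\[
e_A(x)=\E_{a\sim\mu(x)}|a-x|+\E_{b\sim\nu(x)}|b-x|,
\]
and fix $x>0$. The max-player chooses the label $a$ with probability proportional to $A^{S_A(a)+o(1)}$, where
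\[
S_A(a)=\beta_1(a)+x^{\gamma-1}\int_0^x\E_{b\sim\nu(y)}\,q(y;a,b)\,dy.
\]
Let $S$ be the same expression with $b=y$. By \eqref{eq:q} and $\Phi(a,0)=0$, we have $S(a)=\beta_1(a)+x^\gamma\rho_1(a)-x^{\gamma-1}\Phi(a,x)$ up to a constant. Since $\Phi(a,x)\ge0=\Phi(x,x)$,
\[
S(x)-S(a)\ge\int_x^a(y^\gamma-x^\gamma)\rho_1'(y)\,dy\ge\frac\gamma8(a-x)^2.
\]
With $C=\|\partial_a\partial_bq\|_\infty$, it follows that
\[
S_A(x)-S_A(a)\ge\frac\gamma8(a-x)^2-C|a-x|\,x^\gamma\K e_A(x).
\]
A distribution on the labels has entropy at most $\log(n+1)=o(\log A)$, and $S_A$ is Lipschitz uniformly in $A$. Therefore $\E_{a\sim\mu(x)}S_A(a)\ge S_A(x)-o(1)$. Taking expectations and using Jensen's inequality gives
\[
\E_{a\sim\mu(x)}|a-x|\le(8C/\gamma)\,x^\gamma\K e_A(x)+o(1).
\]
The same argument applies to the min-player, with $S(b)=\beta_2(b)+x^\gamma\rho_2(b)-x^{\gamma-1}\Psi(x,b)$. By the reverse Fatou lemma, $e=\limsup_Ae_A$ satisfies $e\le(16C/\gamma)x^\gamma\K e$. Property~2 of Lemma~\ref{lem:K} gives $e=0$. Hence $\mu^\top Q\nu/\log A$ converges boundedly to $u+\rho$, and the signal divided by $\log A$ converges boundedly to $\K(u+\rho)$. \qed

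\paragraph{Proof of Lemma~\ref{lem:glue}.}
Write $u=u_1-u_2$, where $u_1,u_2$ are smooth, nondecreasing, and zero on some interval $[0,\xi]$ with $\xi>0$. On the whole square, let
\[
J_0(a,b)=\Big(\int_b^a\big(u_2(y)-u_2(b)\big)dy,\ \int_a^b\big(u_1(y)-u_1(a)\big)dy\Big).
\]
Both components are nonnegative, and $D_u[J_0]=0$. The field $J_0$ is $O((b-a)^2)$ and vanishes on $[0,\xi]^2$. Hence $|J_0\cdot\nabla\log Z|=O(1-a/b)$ for $a<b$.

Let $\chi_0$ be a smooth function with values in $[0,1]$, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. For $a<b$, put
\[
\chi=\chi_0(\epsilon\log Z),\qquad J'=\chi J+(1-\chi)J_0.
\]
Then $J'$ has nonnegative components, and $J'=J_0$ when $b-a$ is small enough. For small $\epsilon$ we have $\chi(0,b)=1$ for all $b\ge\xi$, so the first component of $J'$ vanishes at $a=0$. By \eqref{eq:admissible},
\[
|D_u[J']|=\big|\chi D_u[J]+\epsilon\chi_0'(\epsilon\log Z)(J-J_0)\cdot\nabla\log Z\big|\le|D_u[J]|+O(\epsilon)(1-a/b).
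\]
For small $\epsilon$, this is less than $\omega_k(a,b)$ whenever $a<b$.

Do the same for $-u=u_2-u_1$, obtaining a field $(\tilde\Psi,\tilde\Phi)$. For $a>b$, set $J'(a,b)=(\tilde\Phi(b,a),\tilde\Psi(b,a))$. This reflection turns $D_{-u}$ into $D_u$, and it turns the field $J_0$ of $-u$ into that of $u$. So the two halves both equal $J_0$ near the diagonal. Together they form a smooth field on the square that satisfies the hypotheses of Lemma~\ref{lem:realize}. \qed

\section{Proof of Theorem~\ref{thm:upper}}

We return to the algorithm at a finite $T$, and view its policies as step functions of $x$. Let $\mathrm{reg}_h^t$ be the maximum, over states and actions $a,b$, of the regrets
\[
\sum_{i\le t}\alpha_t^i[Q_h^i\nu_h^i]_a-V_h^t\qquad\text{and}\qquad V_h^t-\sum_{i\le t}\alpha_t^i[(Q_h^i)^\top\mu_h^i]_b.
\]
We use one result of Yang and Ma. For $\eta\le1/(8H^2)$, Lemma~3 of~\cite{YM} and Step~1 of its proof state that
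\[
\|Q_h^t-Q_h^\star\|_\infty\le\frac{5e^2H^2\log(AB)}{\eta t},\qquad
\mathrm{reg}_h^t\le\frac{5H\log(AB)}{\eta t}+\frac1H\sum_{i\le t}\alpha_t^i\|Q_h^i-Q_h^\star\|_\infty,
\]
where $Q_h^\star=r_h+\PP_hV_{h+1}^\star$. Their Lemma~4 states that $\sum_{i\le t}\alpha_t^i/i\le(1+1/H)/t$. Together these give $\mathrm{reg}_h^t\le80H\log(AB)/(\eta t)$. Using $\mathrm{reg}_h^t\le H$ when $t<H$, we obtain $\mathrm{reg}_h^t\le160\,\alpha_t\log(AB)/\eta$ for all $t$.

Interpolate the estimates by $\tilde V_h=\K[\mu_h^\top Q_h\nu_h]$ and $\tilde Q_h=r_h+\PP_h\tilde V_{h+1}$. By Property~1 of Lemma~\ref{lem:K}, passing from $x_{t(x)}$ to $x$ changes each average by at most $H\alpha_{t(x)}$, and $\alpha_{t(x)}\le(H+1)x^{-\gamma}/T$. Also $\K x^{-\gamma}\le2x^{-\gamma}$. So at every state and for all $x\in(0,1]$,
\begin{equation}\label{eq:sandwich}
\max_a\K[\tilde Q_h\nu_h]_a(x)-\varepsilon x^{-\gamma}\le\tilde V_h(x)\le\min_b\K[\tilde Q_h^\top\mu_h]_b(x)+\varepsilon x^{-\gamma},
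\end{equation}
where
\[
\varepsilon\coloneqq\frac{H+1}T\Big(\frac{160\log(AB)}\eta+4H\Big)\le\frac{322H\log(AB)}{\eta T}.
\]
The following lemma bounds the oscillation of the estimates. Let
\[
z(x,y)=(1-\gamma)\log\frac xy,\qquad\psi(z)=4AB\sqrt{H+1}+H\big(1-e^{-\sqrt\gamma|z|}\big).
\]

\begin{lemma}\label{lem:osc}
At every state and step, and for all $x,y\in(0,1]$,
\[
|\tilde V_h(x)-\tilde V_h(y)|\le2e^3\varepsilon\,(xy)^{-\gamma}\psi(z(x,y)).
\]
\end{lemma}
\noindent The proof is in Section~\ref{sec:osc}.

\medskip
Since $\psi(z)\le\sqrt{H+1}\,(4AB+|z|)$, the lemma gives
\[
\int_0^1\|\tilde Q_h(x)-\tilde Q_h(1)\|_\infty\,dx\le20e^3AB\sqrt{H+1}\,\varepsilon.
\]
Let $\varepsilon'$ be this bound plus $\varepsilon$. Then \eqref{eq:sandwich} at $x=1$ implies
\[
\max_a\big[(r_h+\PP_h\tilde V_{h+1}(1))\hat\nu_h\big]_a\le\tilde V_h(1)+\varepsilon'.
\]
Backward induction gives $V_1^{\dagger,\hat\nu}\le\tilde V_1(1)+H\varepsilon'$. Symmetrically, $V_1^{\hat\mu,\dagger}\ge\tilde V_1(1)-H\varepsilon'$. Hence $\NEgap(\hat\mu,\hat\nu)\le2H\varepsilon'$, which proves the theorem. \qed

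\subsection{Proof of Lemma~\ref{lem:osc}}\label{sec:osc}

We prove the bound with $2e^3\varepsilon$ replaced by $C_h=2\varepsilon(1+1/H)^{3(H+1-h)}$. It holds for $h=H+1$. Assume it for $h+1$, so that it also holds for each entry of $\tilde Q_h$, with constant $C_{h+1}$. Fix a state, and drop the subscript $h$.

In \eqref{eq:sandwich}, test the upper bound at $x$ against $\K\nu(y)$ and the lower bound at $y$ against $\K\mu(x)$. This gives
\[
\tilde V(x)-\tilde V(y)\le\frac1{xy}\sum_{a,b}\int_0^x\!\!\int_0^y\mu_a(x')\nu_b(y')\big[\tilde Q_{ab}(x')-\tilde Q_{ab}(y')\big]dy'dx'+2\varepsilon(xy)^{-\gamma}.
\]
We remove part of the weight, as in a Doeblin coupling. Let $\ell=\min\{x,y\}$ and $m_{ab}=\mu_a\nu_b$. On $[0,\ell]^2$, subtract $m_{ab}(x')m_{ab}(y')$ from $\mu_a(x')\nu_b(y')$. The integral does not change, because the bracket is antisymmetric, and the weight remains nonnegative. By Cauchy--Schwarz, the total weight removed is
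\[
\sum_{a,b}\Big(\int_0^\ell m_{ab}\Big)^2\ge\frac{\ell^2}{AB}.
\]

Now bound the bracket by the induction hypothesis. On $[0,\ell]^2$ that bound is at least $C_{h+1}\ell^{-2\gamma}\psi(0)$. Write $z=z(x,y)$, and note that $\ell^{2-2\gamma}/(xy)=(xy)^{-\gamma}e^{-|z|}$. Using $2\varepsilon\le C_{h+1}$, we obtain
\begin{equation}\label{eq:step}
\frac{\tilde V(x)-\tilde V(y)}{C_{h+1}(xy)^{-\gamma}}\le\Big(1+\frac1H\Big)^2\E\psi(z+\Lambda)-4\sqrt{H+1}\,e^{-|z|}+1.
\end{equation}
Here $\Lambda$ has density $\frac12e^{-|\cdot|}$. It is the law of $z(x',y')-z$ when $(x',y')$ has density proportional to $(x'y')^{-\gamma}$ on $[0,x]\times[0,y]$.

Direct integration gives $\E e^{-\sqrt\gamma|z+\Lambda|}=(e^{-\sqrt\gamma|z|}-\sqrt\gamma\,e^{-|z|})/(1-\gamma)$, and hence
\[
\E\psi(z+\Lambda)=\psi(z)-e^{-\sqrt\gamma|z|}+\sqrt{H+1}\,e^{-|z|}.
\]
The right side of \eqref{eq:step} is therefore at most
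\[
(1+1/H)^2\big(\psi(z)+1-e^{-\sqrt\gamma|z|}\big)\le(1+1/H)^3\psi(z).
\]
Exchanging $x$ and $y$ completes the induction. \qed

\section{Proof of Theorem~\ref{thm:two}}

Lemmas~\ref{lem:limit} and~\ref{lem:chain} apply with two actions, so we only need a new signal.

\begin{lemma}\label{lem:front}
There is a universal $c_1>0$ such that, for all large $H$, some gadget with two actions, $O(H)$ states and depth at most $H/2$ has a signal $f$ with
\[
\|f\|_\infty\le H\qquad\text{and}\qquad\sum_{i\ge1}2^{-i}\Delta_i(f)\ge c_1\sqrt H.
\]
\end{lemma}
\noindent The proof is in Section~\ref{sec:front}.

\medskip
Apply Lemma~\ref{lem:chain} with $m=\lceil H/2\rceil$. Property~3 of Lemma~\ref{lem:K} gives $|\Delta_i(f)|\le H$, so
\[
\sum_{i=1}^m(m-i)2^{-i}\Delta_i(f)\ge m\sum_{i\ge1}2^{-i}\Delta_i(f)-H\sum_{i\ge1}i2^{-i}\ge\frac{c_1}2H^{3/2}-2H.
\]
Lemma~\ref{lem:limit} now gives the theorem. \qed

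\subsection{Proof of Lemma~\ref{lem:front}}\label{sec:front}

In this gadget the min-player's action has no effect. If the max-player's two actions have $Q$-values $q$ and $q-d$, then \eqref{eq:limit} gives the signal
\begin{equation}\label{eq:binary}
\K\big(q-\Theta[d]\big),\qquad\text{where}\quad\Theta[d]\coloneqq d\cdot\pi(x^\gamma\K d),\quad\pi(z)\coloneqq\frac1{1+e^z}.
\end{equation}
We regard all functions as functions of $\sigma=\log x\le0$, so that $\K^jf(\sigma)=\E f(\sigma-\Gamma_j)$ as in Lemma~\ref{lem:K}.

The function $\varphi(z)=z\pi(z)$ attains its maximum $\varphi_*\in(1/4,1)$ at $z_*=1+\varphi_*$, and tends to $0$ as $z\to\infty$. Let $N(y)=\varphi_*-\varphi(z_*+Ly)$, and note that $N(0)=N'(0)=0$. Fix $L\ge2$, and then $\theta\in(0,1/10]$, such that
\begin{equation}\label{eq:N}
N(y)\ge\tfrac14\text{ for }y\ge\tfrac15,\qquad0\le N(y)\le\tfrac\theta2\text{ for }|y|\le\theta.
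\end{equation}
Put $\epsilon=\theta/(8(L+2)^2)$, and let $k_0\ge L$ be a large integer. All these constants are universal. Let $n=\lfloor\epsilon H\rfloor$, with $H$ large. For $0\le k\le n$, define
\[
\sigma_k=k-2n,\qquad\ell_k=\sqrt n+2\epsilon^{-3/2}\sqrt k,\qquad I_k^\pm=\{\sigma:\ \ell_k\le\pm(\sigma-\sigma_k)\le n-\ell_k\}.
\]
These intervals lie in $[-3n,0]$, where $x^\gamma\ge1-3\epsilon$. Call a function \emph{$k$-good} if it is at most $3\theta/4$ in absolute value on $I_k^-$ and at least $(1-\theta)/4$ on $I_k^+$.

\paragraph{Step 1: a step of constant height.}
Chain together $n$ states of the form \eqref{eq:binary}, each with rewards $0$ and $-1$. The signal is $v=-\sum_{j=1}^n\K^j[\pi(x^\gamma)]$. The $\sigma$-derivative of $-\pi(x^\gamma)$ lies in $[\gamma x^\gamma/6,\gamma]$, and $\K^jx^\gamma\ge x^\gamma/e$ for $j\le n$. So $0\le v'\le1$ everywhere, and $v'$ is at least a positive universal constant on $[-3n,0]$. Let $d_0=v-v(\sigma_0)$, and note that $|d_0-\K d_0|\le1$. Define
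\[
g_0=\frac1{2k_0}\Big(\frac{k_0}2+\Theta[d_0]-\Theta\Big[d_0+\frac{k_0}2\Big]\Big)=\frac1{2k_0}\int_0^{k_0/2}\big(1-\partial_y\Theta[d_0+y]\big)\,dy.
\]
With $z=x^\gamma(\K d_0+y)$, we have
\[
|\partial_y\Theta[d_0+y]-\pi(z)|\le(|z|+1)|\pi'(z)|\le(|z|+1)e^{-|z|}.
\]
Hence $|g_0|\le1/2$. As $H\to\infty$, $z\to\pm\infty$ uniformly on $I_0^\pm$. So $g_0$ tends to $1/4$ on $I_0^+$ and to $0$ on $I_0^-$, and it is $0$-good for large $H$.

By \eqref{eq:binary} with $q=0$, and by negation, $\pm\K\Theta[d_0+y]$ are signals of depth $n+1$ for each constant $y$. Add a state with reward $k_0/4$ that moves with equal probabilities to the gadgets for $\K\Theta[d_0]$ and $-\K\Theta[d_0+k_0/2]$. Precede it by $k_0-2$ states with no reward and no choice. We obtain the signal $f_{k_0}=k_0\K^{k_0}g_0$ at depth $n+k_0$.

\paragraph{Step 2: growing the step.}
Given $f_k$ with $k_0\le k<n$, add a state with the following two actions. The first pays $\varphi_*$ and continues to the gadget for $f_k$. The second pays $-1$, continues there with probability $1-L/k$, and otherwise terminates. By \eqref{eq:binary},
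\[
f_{k+1}=\K(f_k+g_k),\qquad g_k=\varphi_*-\Theta[d_k],\qquad d_k=z_*+Lf_k/k.
\]
Both rewards lie in $[-1,1]$, so $|f_k|\le k$ by induction. Consequently $|d_k|\le L+2$ and $|g_k|\le L+1$. Unrolling the recursion gives
\begin{equation}\label{eq:unroll}
f_k=k_0\K^kg_0+\sum_{j=k_0}^{k-1}\K^{k-j}g_j.
\end{equation}
We show by induction that $g_k$ is $k$-good and that, for $k_0\le k\le n$,
\begin{equation}\label{eq:front}
|f_k|\le\theta k\text{ on }I_k^-,\qquad f_k\ge k/5\text{ on }I_k^+.
\end{equation}

Suppose that every $g_j$ in \eqref{eq:unroll} is $j$-good, and let $\sigma\in I_k^\pm$. Then $f_k(\sigma)/k$ is an average of values $g_j(\sigma-\Gamma_{k-j})$. The indices $j>(1-\epsilon)k$ have total weight at most $\epsilon$. For any other $j$, the argument lies in $I_j^\pm$ unless
\[
|\Gamma_{k-j}-(k-j)|>\ell_k-\ell_j\ge\sqrt{k/\epsilon}.
\]
By Chebyshev's inequality, this has probability at most $\epsilon$. The exceptional terms therefore cost at most $2\epsilon(L+2)\le\theta/4$, and \eqref{eq:front} follows.

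Next, \eqref{eq:unroll} and Property~3 of Lemma~\ref{lem:K} give $|f_k-\K f_k|\le(2L+3)\sqrt k$. Since $|\pi'|\le1/4$, on $[-3n,0]$ we have
\[
|g_k-N(f_k/k)|\le\frac{|d_k|}4\,|x^\gamma\K d_k-d_k|\le\frac{L+2}4\Big(3\epsilon(L+2)+\frac{L(2L+3)}{\sqrt{k_0}}\Big)\le\frac\theta4,
\]
provided that $k_0$ is large enough. By \eqref{eq:N} and \eqref{eq:front}, $g_k$ is $k$-good. This completes the induction.

\paragraph{Step 3: stopping at a steep point.}
Let $G=\sum_{i\ge1}2^{-i}\K^{i+1}f_n$. Then $G(\sigma)=\E f_n(\sigma-\Gamma)$ for a random variable $\Gamma\ge0$ with mean $3$. Since $\ell_n=\Theta(\sqrt n)$, Markov's inequality and \eqref{eq:front} give
\[
G(\sigma_n+2\ell_n)-G(\sigma_n-2\ell_n)\ge\big(\tfrac15-\theta-o(1)\big)n\ge\frac n{20}.
\]
So $G'(\sigma_*)\ge n/(80\ell_n)$ at some $\sigma_*\in[-3n,0]$.

Multiply all rewards of the gadget by $e^{\gamma\sigma_*}\in[1/2,1]$. By \eqref{eq:limit} and uniqueness, the signal becomes $f(\sigma)=e^{\gamma\sigma_*}f_n(\sigma+\sigma_*)$. Property~3 gives
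\[
\sum_{i\ge1}2^{-i}\Delta_i(f)=e^{\gamma\sigma_*}G'(\sigma_*)\ge c_1\sqrt H.
\]
The gadget has depth $2n\le H/2$ and $O(H)$ states, and $\|f\|_\infty\le n$. \qed

\section{Discussion}

We have shown that the guarantee of Yang and Ma for OFTRL is tight for large action sets, and that the exponent of $H$ is exactly $9/2$ for two actions. A guarantee with a smaller exponent therefore requires a change in the algorithm or in its stepsize.

Two questions remain. The first is how the rate moves from $H^{9/2}$ to $H^5$ as the action sets grow. Theorem~\ref{thm:upper} shows that the rate $H^5$ requires $AB=\Omega(\sqrt H)$, but our construction does not show that polynomially many actions suffice. The second concerns stepsizes above $1/(8H^2)$. Our lower bounds cover them, while Theorem~\ref{thm:upper} would extend to any $\eta\le1/H$ for which the individual regrets remain $O(H\log(AB)/(\eta t))$.

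\begin{thebibliography}{99}
\bibitem{Cen} S.~Cen, Y.~Chi, S.~S. Du, and L.~Xiao. Faster last-iterate convergence of policy optimization in zero-sum Markov games. arXiv:2210.01050, 2022.
\bibitem{CP} X.~Chen and B.~Peng. Hedging in games: Faster convergence of external and swap regrets. arXiv:2006.04953, 2020.
\bibitem{DDK} C.~Daskalakis, A.~Deckelbaum, and A.~Kim. Near-optimal no-regret algorithms for zero-sum games. In \emph{SODA}, 2011.
\bibitem{DP} C.~Daskalakis and Q.~Pan. A counter-example to Karlin's strong conjecture for fictitious play. arXiv:1412.4840, 2014.
\bibitem{Fie} T.~Fiez, R.~Sim, S.~Skoulakis, G.~Piliouras, and L.~Ratliff. Online learning in periodic zero-sum games. arXiv:2111.03377, 2021.
\bibitem{Jin} C.~Jin, Z.~Allen-Zhu, S.~Bubeck, and M.~I. Jordan. Is Q-learning provably efficient? In \emph{NeurIPS}, 2018.
\bibitem{KM} J.~Kwon and P.~Mertikopoulos. A continuous-time approach to online optimization. \emph{Journal of Dynamics and Games}, 2017.
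\bibitem{MPP} P.~Mertikopoulos, C.~Papadimitriou, and G.~Piliouras. Cycles in adversarial regularized learning. In \emph{SODA}, 2018.
\bibitem{Sha} L.~S. Shapley. Stochastic games. \emph{Proceedings of the National Academy of Sciences}, 1953.
\bibitem{Tsu} T.~Tsuchiya. Tight regret upper and lower bounds for optimistic Hedge in two-player zero-sum games. arXiv:2510.11691, 2025.
\bibitem{Wei} C.-Y. Wei, C.-W. Lee, M.~Zhang, and H.~Luo. Last-iterate convergence of decentralized optimistic gradient descent/ascent in infinite-horizon competitive Markov games. In \emph{COLT}, 2021.
\bibitem{YM} Y.~Yang and C.~Ma. $O(T^{-1})$ convergence of optimistic-follow-the-regularized-leader in two-player zero-sum Markov games. arXiv:2209.12430, 2022.
\bibitem{Zha} R.~Zhang, Q.~Liu, H.~Wang, C.~Xiong, N.~Li, and Y.~Bai. Policy optimization for Markov games: Unified framework and faster convergence. arXiv:2206.02640, 2022.
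\end{thebibliography}

\appendix
\section{Properties of $\K$}

Let $\Gamma_j$ be a sum of $j$ independent exponential random variables of mean one.

\begin{lemma}\label{lem:K}
The following hold.
\begin{enumerate}
\item We have $\sum_{i<t}w_i/w_t=(t-1)/(H+1)$. For $t=t(x)$,
\[
\frac{t-1}T\le x^\gamma\le\frac{t+H}{T+H},\qquad x_t-x_{t-1}\le\alpha_t\le\frac{(H+1)x^{-\gamma}}T.
\]
If $(g^t)$ takes values in $[0,H]$, then $|\K g(x_t)-\K g(x)|\le H\alpha_t$.
\item For $p>-1$, $\K x^p=x^p/(1+p)$. For every $C>0$, the sup-norm operator norms of $(Cx^\gamma\K)^n$ are summable in $n$. In particular, a bounded $e\ge0$ with $e\le Cx^\gamma\K e$ is zero.
\item For bounded $f$ and $j\ge1$,
\[
\K^jf(x)=\E f(xe^{-\Gamma_j}),\qquad\|\K^jf-\K^{j+1}f\|_\infty\le\|f\|_\infty/\sqrt j.
\]
If $f$ is also continuous, then $x\frac{d}{dx}\K f=f-\K f$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i\le t$ we have $\alpha_T^i=x_t\alpha_t^i$. Hence $x_{t-1}=(1-\alpha_t)x_t$ and $\sum_{i<t}w_i/w_t=(1-\alpha_t)/\alpha_t$. Since $1-\alpha_t=(t-1)/(H+t)$, we get $x_t=\prod_{j=0}^H\frac{t+j}{T+j}$. This lies between $(t/T)^{H+1}$ and $((t+H)/(T+H))^{H+1}$, which gives the displayed bounds. Finally, $\K g(x_t)-\K g(x)=(1-x/x_t)(g^t-\K g(x))$ and $1-x/x_t\le\alpha_t$. This proves Property~1.

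The first claim of Property~2 is immediate. It shows that the positive operator $(Cx^\gamma\K)^n$ maps $1$ to $C^nx^{n\gamma}/\prod_{j<n}(1+j\gamma)$, and the other claims follow.

For Property~3, note that $e^{-\Gamma_1}$ is uniform on $(0,1)$. The densities $p_j$ of $\Gamma_j$ satisfy $p_j-p_{j+1}=p_{j+1}'$, and $p_{j+1}$ is unimodal with mode $j$. By Stirling's formula, $\|p_j-p_{j+1}\|_1=2j^je^{-j}/j!\le1/\sqrt j$. The last claim follows by differentiating $x\K f(x)=\int_0^xf$.
\end{proof}

\end{document}
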